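\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\dist}{\operatorname{dist}}

\title{Radius versus $\mathcal H_\infty$ Performance of Unknown Input Set-Valued
Observers for Linear Systems: How Much Nonlinear Observers Can Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how small the hyperball of a set-valued unknown input observer can be when its $\mathcal H_\infty$ norm must remain close to optimal. We consider linear time-invariant systems with $n$ states, a known initial state and norm-bounded noise. The benchmarks are the least radius and the least $\mathcal H_\infty$ norm that the three-step observers of Khajenejad and Yong achieve separately. Suppose the $\mathcal H_\infty$ benchmark may be exceeded by a factor $a\ge2$, and this guarantee must cover noise up to $K$ times the assumed bound, where $1\le K\le\infty$. In the worst case over systems, the best linear time-invariant observer of any order exceeds the radius benchmark by a factor of order $\max\{1,n/a\}$. For arbitrary causal observers, the factor is $\max\{1,\min\{K,\sqrt n,n/a\}\}$, up to $e^{O(\sqrt{\log n})}$. In particular, an explicit nonlinear observer of order $2n+1$ reduces the loss from order $n$ to $O(\sqrt n\log n)$, and no observer improves the exponent $1/2$, even if it gives up a factor $\sqrt n$ in $\mathcal H_\infty$ norm. For linear parameter-varying systems, the worst-case factor is of order $K$ already with two states, and is unbounded when $K=\infty$.
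\end{abstract}

\section{Introduction}
\subsection{Motivation}
A set-valued observer for a system under attack can offer two guarantees. Its radius bounds the error at every time, provided that the noise respects an assumed bound. Its $\mathcal H_\infty$ norm bounds the average error in proportion to the noise that actually occurs, whether this is far below the assumed bound or occasionally above it.

Khajenejad and Yong \cite{KY} ask for both. They choose the gain of a three-step unknown input observer by minimizing an $\mathcal H_\infty$ bound, and then derive radii for hyperballs around the estimates. Their last proposition gives up $\mathcal H_\infty$ optimality in exchange for convergent radius bounds. One may hope that this tension comes from their matrix inequalities or their constant gain, and that a better design would be nearly optimal in both senses. We show that nonlinear designs remove a substantial part of the tension, and that the rest cannot be removed.

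\subsection{Literature Review}
Hyperball-valued $\mathcal H_\infty$ observers with unknown inputs were developed for linear time-invariant (LTI) systems in \cite{Yong}, for linear parameter-varying (LPV) systems in \cite{KYlpv}, and for classes of nonlinear systems in \cite{KY}. Later work optimizes interval observers for one gain at a time \cite{KPY}, or uses the $\mathcal H_\infty$ norm as a tractable substitute for the peak error under attack \cite{SAMU}. Observers aimed directly at the peak error appear in \cite{ST,BS}.

For a given scalar system of order $n$, Boyd and Doyle \cite{BD} proved that the peak gain is at most $2n+1$ times the $\mathcal H_\infty$ norm; see \cite{AN} for multivariable versions. This is the closest quantitative result that we know, and it supplies our upper bound for linear observers. However, it compares two norms of one system, and does not decide whether some observer approaches both optima. Mixed $\ell_1/\mathcal H_\infty$ synthesis \cite{ED,SB} computes trade-offs for a given plant within the class of linear designs. Nonlinear controllers are known to help for the peak gain alone \cite{Stoorvogel}. We are not aware of earlier lower bounds, growing with the dimension, on the joint performance of arbitrary causal observers.

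Our proofs borrow several ideas. The upper bound uses the stopping argument of John and Nirenberg \cite{JN}, in the spirit of the multi-frequency decomposition of Nazarov, Oberlin and Thiele \cite{NOT}, and a pole contraction familiar from notch filters \cite{Nehorai}. The budget variable in our observer resembles dynamic event triggering \cite{Girard}. The lower bound uses random concentrators \cite{Pinsker}, and applies Talagrand's inequality as Dilworth and Montgomery-Smith did for Rademacher series \cite{DM}.

\subsection{Contribution}
For LTI plants with $n$ states and known initial state, we find the worst-case trade-off between the two guarantees, relative to the best three-step observer for each. It is determined up to constants for LTI observers, and up to a subpolynomial factor for arbitrary causal observers.

First, we design an observer that switches between two given observers under an energy budget. For fixed $\varepsilon>0$, it stays within $1+\varepsilon$ of the $\mathcal H_\infty$ benchmark and within $O(\sqrt n\log n)$ of the radius benchmark. Under the same $\mathcal H_\infty$ requirement, all LTI observers lose a factor of order $n$ on a plant with one unknown input and two sensors.

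Then, as our main result, we construct plants on which every causal observer loses a factor $n^{1/2-o(1)}$ in at least one criterion. The observer may be nonlinear, discontinuous and of unlimited memory, and it may use the noise bound.

Finally, we quantify the role of outliers. If the $\mathcal H_\infty$ guarantee need only cover noise up to $K$ times the assumed bound, the loss is at most $K+1$. This order is optimal for $K\le n^{1/2-o(1)}$, and for every $K$ if two-state LPV plants are allowed.

\section{Preliminary Material}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a sequence $s$, we set $\|s\|_{\ell_\infty}=\sup_k\|s_k\|$, $\|s\|_{\ell_2}^2=\sum_k\|s_k\|^2$ and
\[
\|s\|_\pow^2=\limsup_{k\to\infty}\frac1k\sum_{i=1}^k\|s_i\|^2 .
\]
A causal LTI system is identified with its transfer function $E(\zeta)=\sum_{i\ge0}E_i\zeta^i$, where $\zeta$ is the unit delay. Its $\mathcal H_\infty$ norm is $\|E\|_\infty$, and its induced $\ell_\infty$ gain is $\|E\|_{\rm pk}=\sup_{\|u\|=1}\sum_i\|u^\top E_i\|$. Time intervals consist of integers. A set $S$ has cardinality $|S|$ and indicator $1_S$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

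\subsection{Structural Properties}
The following facts are standard and follow from the argument of \cite{BD}. All proofs are collected in the Appendix.

\begin{prop}[Gain Inequalities]\label{prop:gains}
Let $E$ be a stable real LTI system. Then $\|E\|_\infty\le\sqrt2\|E\|_{\rm pk}$. If $\|u\|=1$ and $u^\top E$ has order at most $n$, then
\[
\sum_i\|u^\top E_i\|^2\le\|E\|_\infty^2,\quad
\sum_i i\|u^\top E_i\|^2\le n\|E\|_\infty^2,\quad
\sum_i\|u^\top E_i\|\le(2n+1)\|E\|_\infty .
\]
\end{prop}

We also use three published inequalities for a uniformly random $\epsilon\in\{-1,1\}^N$.

\begin{prop}[{\cite[Chapters 4 and 6]{LT}, \cite[Theorem 4.1.1]{Tal}}]\label{prop:prob}
\leavevmode
\begin{enumerate}
\item[(i)] (Symmetrization) For independent bounded real processes $X_1,\dots,X_N$, independent of $\epsilon$,
$\EE\sup_f\sum_i(X_i(f)-\EE X_i(f))\le2\EE\sup_f\sum_i\epsilon_iX_i(f)$.
\item[(ii)] (Contraction) For bounded $X\subset\mathbb R^N$,
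$\EE\sup_{x\in X}\sum_i\epsilon_i|x_i|\le\EE\sup_{x\in X}\sum_i\epsilon_ix_i$.
\item[(iii)] (Convex distance) For convex $X\subset\mathbb R^N$,
$\EE\exp(\dist(\epsilon,X)^2/16)\le1/\mathbb P(\epsilon\in X)$.
\end{enumerate}
\end{prop}

\section{Problem Statement}
\noindent\textbf{\emph{System Assumptions.}} We study the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Gd_k+Ww_k,\qquad y_k=Cx_k+Hd_k+v_k,
\end{equation}
with $x_k\in\mathbb R^n$. The unknown input $d$ is arbitrary. All signals vanish for $k\le0$, so the initial state is known. The noise $\nu_k=(w_k,v_k)$ is \emph{admissible} if $\|\nu\|_{\ell_\infty}\le1$. Linear vector fields belong to all four classes considered in \cite{KY}.

\medskip
\noindent\textbf{\emph{Observer Assumptions.}} An \emph{observer} $\cO$ is any sequence of maps $(y_1,\dots,y_k)\mapsto\hat x_k$. It is \emph{linear} if $\hat x=Qy$ for a causal LTI system $Q$ of finite or infinite order. As in \cite{KY}, performance is measured on the state error $\tilde x=x-\hat x$.

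\begin{defn}[Radius and Noise Attenuation]
The \emph{radius} $\delta(\cO)$ is the supremum of $\|\tilde x\|_{\ell_\infty}$ over all $d$ and all admissible $\nu$. For $1\le K\le\infty$, the \emph{attenuation level} $\rho_K(\cO)$ is the least $\rho$ such that $\|\tilde x\|_\pow\le\rho\|\nu\|_\pow$ for all $d$ and all bounded $\nu$ with $\|\nu\|_{\ell_\infty}\le K$.
\end{defn}

If $\tilde x=E\nu$ for a stable LTI system $E$, then $\delta=\|E\|_{\rm pk}$ and $\rho_K=\|E\|_\infty$ for every $K$. Thus $\rho_\infty$ extends the $\mathcal H_\infty$ criterion of \cite{KY} to arbitrary observers.

\medskip
\noindent\textbf{\emph{Benchmark Observers.}} Let $H=U_1\Sigma V_1^\top$ be a reduced singular value decomposition, with $[U_1\ U_2]$ and $[V_1\ V_2]$ orthogonal. Put $C_i=U_i^\top C$, $G_i=GV_i$ and $y_{i,k}=U_i^\top y_k$, and assume that $C_2G_2$ has full column rank. The three-step observer of \cite{KY} with gain $\tilde L$ is
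\begin{equation}\label{eq:three}
\begin{aligned}
\hat x^-_{k+1}&=A\hat x_k+G_1\Sigma^{-1}(y_{1,k}-C_1\hat x_k),\\
\hat x^\star_{k+1}&=\hat x^-_{k+1}+G_2(C_2G_2)^\dagger(y_{2,k+1}-C_2\hat x^-_{k+1}),\\
\hat x_{k+1}&=\hat x^\star_{k+1}+\tilde L(y_{2,k+1}-C_2\hat x^\star_{k+1}).
\end{aligned}
\end{equation}
The unknown input cancels from its error, which satisfies $\tilde x_{k+1}=A_e\tilde x_k+B_0\nu_k+B_1\nu_{k+1}$ for constant matrices $A_e,B_0,B_1$. This is a system of order $n$ with state $\tilde x_k-B_1\nu_k$. Let $\cL$ be the set of observers \eqref{eq:three} with stable error dynamics, and define
\[
\rho^*=\inf_{\cO\in\cL}\rho_\infty(\cO),\qquad \delta^*=\inf_{\cO\in\cL}\delta(\cO).
\]
These are exact optima, free of any conservatism in a design procedure. We consider plants with $\cL\ne\emptyset$ and $\rho^*>0$. By Proposition \ref{prop:gains},
\begin{equation}\label{eq:compare}
\rho_\infty(\cO)/\sqrt2\le\delta(\cO)\le(2n+1)\rho_\infty(\cO)\qquad(\cO\in\cL).
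\end{equation}

\begin{problem}
For $n\ge2$, $a>1$ and $1\le K\le\infty$, determine
\[
\Loss(n,a,K)=\sup\ \inf\bigl\{\delta(\cO)/\delta^*:\ \rho_K(\cO)\le a\rho^*\bigr\},
\]
where the supremum is over plants with at most $n$ states and the infimum is over all observers. Determine also the quantity $\Loss_{\rm lin}(n,a)$ obtained when only linear observers are allowed, which does not depend on $K$.
\end{problem}

\section{Nonlinear Set-Valued Observer Framework}
We run two observers in parallel. The first, $\cO_1\in\cL$, is chosen for a small attenuation level, and the second, $\cO_2$, for a small radius. We write $\hat x^{(i)}$ for their estimates, $\rho_i=\rho_\infty(\cO_i)$ and $\delta_i=\delta(\cO_i)$. If $\cO_2\in\cL$, its unknown input hyperballs can be reported unchanged.

\subsection{Projected Observer}
The simplest combination takes $\hat x_k$ to be the Euclidean projection of $\hat x^{(1)}_k$ onto the ball with center $\hat x^{(2)}_k$ and radius $K\delta_2$.

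\begin{prop}\label{prop:project}
If $\cO_2\in\cL$ and $K<\infty$, the projected observer has $\rho_K\le\rho_1$ and $\delta\le(K+1)\delta_2$.
\end{prop}

\subsection{Budgeted Observer}
To handle outliers of any size, we follow $\cO_1$ by default and limit the energy of all departures from it. Let $s_k=\hat x^{(2)}_k-\hat x^{(1)}_k$. Given $\tau,\gamma>0$, set $e_0=0$ and
\begin{equation}\label{eq:budget}
\begin{aligned}
\hat x_k&=\begin{cases}
\hat x^{(2)}_k,&\text{if }\|s_k\|>\tau\text{ and }e_{k-1}+\gamma^2\|s_k\|^2\ge\|s_k\|^2,\\
\hat x^{(1)}_k,&\text{otherwise},
\end{cases}\\
e_k&=e_{k-1}+\gamma^2\|s_k\|^2-\|\hat x_k-\hat x^{(1)}_k\|^2 .
\end{aligned}
\end{equation}
When both observers belong to $\cL$, this observer has order $2n+1$.

\section{Observer Design and Analysis}
\subsection{$\mathcal H_\infty$ Observer Design with a Small Radius}
The budget $e_k$ protects the attenuation level. To control the radius, we need it never to run out under admissible noise. This holds because large values carry a small fraction of the energy on every horizon.

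\begin{lem}[Energy of Large Values]\label{lem:tail}
Let $E$ be stable and of order at most $n$, with $\|E\|_\infty\le1$. Let $b$ and $s$ vanish for $k\le0$, with $\|b\|_{\ell_\infty}\le1$ and $\|s-Eb\|_{\ell_\infty}\le\mu$. Then, for all integers $j,k_0\ge1$,
\[
\sum_{k\le k_0:\ \|s_k\|>\sqrt n(3\mu+24j)}\|s_k\|^2\ \le\ 216\,n^2\,2^{-j}\sum_{k\le k_0}\|s_k\|^2 .
\]
\end{lem}

\begin{thm}[Budgeted Observer]\label{thm:budget}
Let $\cO_1\in\cL$, let $\cO_2$ be any observer with $\rho_2,\delta_2<\infty$, and let $0<\varepsilon\le1$. Choose
\[
\gamma=\frac{\varepsilon\rho_1}{\rho_1+\rho_2},\qquad
j=\Bigl\lceil\log_2\frac{216n^2}{\gamma^2}\Bigr\rceil,\qquad
\tau=\sqrt n\,(3\delta_2+24j\rho_1).
\]
Then the observer \eqref{eq:budget} has $\rho_\infty\le(1+\varepsilon)\rho_1$ and $\delta\le\delta_2+\tau$.
\end{thm}

\subsection{Limits on the Radii of Estimates}
We can now answer Problem 1.

\begin{thm}[Linear Observers]\label{thm:linear}
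For $n\ge2$ and $a>1$,
\[
\max\Bigl\{1,\frac{n-1}{9a}\Bigr\}\le\Loss_{\rm lin}(n,a)\le\max\Bigl\{1,\frac{\sqrt2(2n+1)}a\Bigr\}.
\]
\end{thm}

\begin{thm}[Arbitrary Observers]\label{thm:main}
Let $n\ge2$, $a>1$ and $1\le K\le\infty$. With $\varepsilon=\min\{a-1,1\}$ and $\kappa_n=e^{c_0\sqrt{\log n}}$,
\begin{align}
\Loss(n,a,K)&\le\min\Bigl\{K+1,\ c_1\sqrt n\log\frac{2n}\varepsilon,\ \max\Bigl\{1,\frac{\sqrt2(2n+1)}a\Bigr\}\Bigr\},\label{eq:upper}\\
\Loss(n,a,K)&\ge\max\Bigl\{1,\ \frac1{36}\min\Bigl\{K,\ \frac{\sqrt n}{\kappa_n},\ \frac n{a\kappa_n}\Bigr\}\Bigr\}.\label{eq:lower}
\end{align}
In particular, uniformly in $a\ge2$ and $K$, the loss equals $\max\{1,\min\{K,\sqrt n,n/a\}\}$ up to a factor $e^{O(\sqrt{\log n})}$.
\end{thm}

For $K=\infty$ and $a=2n^\alpha$ with $0\le\alpha\le1$, the loss therefore has exponent $1-\alpha$ for linear observers and $\min\{1/2,1-\alpha\}$ for arbitrary ones. Nonlinearity improves the exponent exactly when $\alpha<1/2$. Within that range, relaxing the $\mathcal H_\infty$ requirement does not improve it further.

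For time-varying plants, the dimension gives no bound at all. In the next result, $A$ is replaced by a known sequence $A_k$ in \eqref{eq:plant} and \eqref{eq:three}, and stability means exponential stability.

\begin{cor}[LPV Systems]\label{cor:lpv}
For every $a>1$ and integer $P\ge2$, there is a two-state LPV plant, with two constituent matrices and a known $P$-periodic schedule, on which every observer with $\rho_K\le a\rho^*$ has
\[
\delta\ge\tfrac1{12}\min\{K,\sqrt P/(3a)\}\,\delta^* .
\]
Hence the worst-case loss over two-state LPV plants lies between $K/12$ and $K+1$, and is infinite for $K=\infty$.
\end{cor}

\begin{rem}
The lower bounds remain valid if $\rho^*$ and $\delta^*$ are replaced by the optima over all causal observers, since these can only be smaller. We do not claim the upper bounds for that choice of benchmarks.
\end{rem}

\section{Extremal Examples and Comparison with Benchmark Observers}
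\subsection{A Channel with Two Sensors}
Our examples have a common form. A \emph{channel} is an exponentially stable system $x_{k+1}=A_kx_k+Gd_k$ with state $x=(x^\circ,z)$ such that:
\begin{itemize}
\item $z$ is scalar and the last column of $A_k$ is zero;
\item the map $d\mapsto z$ is nonzero and has $\ell_2$ gain at most one;
\item the map $d\mapsto x^\circ$ has $\ell_2$ and $\ell_\infty$ gains at most one.
\end{itemize}
Any nonzero stable single-output system $F$ of order $n-1$ with $\|F\|_\infty\le1$ gives an $n$-state channel. We set $z_{k+1}=(Fd)_k$ and let $x^\circ$ be a small multiple of the state of $F$.

We measure the input of the channel accurately and its output coarsely:
\begin{equation}\label{eq:sensors}
y_{1,k}=d_k+v_{1,k},\qquad y_{2,k}=z_k/\lambda+v_{2,k},\qquad\lambda=3a.
\end{equation}
There is no process noise. The matrix $H$ has full column rank, so the condition on $C_2G_2$ is vacuous. The gain $\tilde L=0$ simulates the channel with input $y_1$. The gain $\tilde L=(0,\dots,0,\lambda)^\top$ gives the same estimate of $x^\circ$ and sets $\hat z=\lambda y_2$. Both observers are stable, and they show respectively that
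\begin{equation}\label{eq:bench}
\rho^*\le\sqrt2,\qquad\delta^*\le\sqrt{1+\lambda^2}\le\sqrt2\,\lambda .
\end{equation}
Also $\rho^*>0$: the noise $v=-(d,z/\lambda)$ gives $y=0$, and then every observer in $\cL$ has error $x$.

\begin{prop}[Hard Plant for Linear Observers]\label{prop:lin}
For each $n\ge2$ there is an $n$-state LTI channel with scalar input for which every linear observer with $\rho_\infty\le a\rho^*$ has $\delta\ge(n-1)\delta^*/(9a)$.
\end{prop}

For fixed $a$, the budgeted observer thus improves on all these linear observers, on the same plant, by a factor of order at least $\sqrt n/\log n$.

\subsection{Channels with Isolated Peaks}
The budgeted observer exploits the activity that precedes a large error. To defeat all observers, we need peaks that are much higher than everything around them.

\begin{lem}[Two Explanations of One Output]\label{lem:two}
Suppose an input $b$ with $\|b\|_{\ell_\infty}\le1$ drives a channel so that $|z_k-h1_S(k)|\le\sigma$ for all $k$, where $S$ is an infinite arithmetic progression and $h\ge4\sigma>0$. Then every observer with $\rho_K\le a\rho^*$ has
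\[
\delta\ge\tfrac1{12}\min\{K,\ h/\sigma,\ h/(3a)\}\,\delta^* .
\]
\end{lem}

A system of order $n$ and $\mathcal H_\infty$ norm one has peak gain at most $2n+1$. The main technical step is that nearly this height can be reached from a background of only $\sqrt n$.

\begin{thm}[Isolated Peaks]\label{thm:peak}
For all sufficiently large $n$, there is a stable real single-output system $F$, with order and number of inputs both at most $n-1$ and with $\|F\|_\infty\le1$, that has the following property. Some input $b$ with $\|b\|_{\ell_\infty}\le1$, vanishing for $k\le0$, satisfies
\[
|(Fb)_k-h1_S(k)|\le\sqrt n\quad\text{for all }k,
\]
where $S$ is an infinite arithmetic progression and $h\ge n\,e^{-c_0\sqrt{\log n}}$.
\end{thm}

The idea is to charge $N=n^{1-o(1)}$ resonators of different frequencies, from the slowest to the fastest, so that their phases agree at one instant. Their sum is then $N$ at that instant and typically about $\sqrt N$ elsewhere. However, charging takes exponentially long, and over such a period the phases partly realign many times. We cancel these unwanted peaks with a faster bank of resonators, cancel the side effects of that bank with a still faster one, and so on.

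\section{Conclusion and Future Work}
For LTI plants, we determined the worst-case exponents of the trade-off between the radius and the $\mathcal H_\infty$ norm, relative to the three-step observers of \cite{KY}. Near $\mathcal H_\infty$ optimality, linear observers can lose a factor of order $n$ in radius. A switching rule with one additional state reduces this to $O(\sqrt n\log n)$, and no causal observer has a better exponent.

A factor $e^{O(\sqrt{\log n})}$ remains between our bounds. The plants of Theorem \ref{thm:peak} have many unknown inputs and extremely long time constants. It would be useful to know the trade-off when either is limited, and to include uncertain initial states.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{prop:gains}}
Applying $E$ to the real and imaginary parts of a complex sinusoid gives $\|E\|_\infty\le\sqrt2\|E\|_{\rm pk}$. The first displayed inequality follows from Parseval's identity. The Hankel matrix $[u^\top E_{i+j-1}]_{i,j\ge1}$ has rank at most $n$ and norm at most $\|E\|_\infty$. Its squared Hilbert--Schmidt norm is $\sum_ii\|u^\top E_i\|^2$, which gives the second inequality. The norms of the blocks along any block diagonal sum to at most its nuclear norm, hence to at most $n\|E\|_\infty$. Two adjacent diagonals contain all $u^\top E_i$ with $i\ge1$, and $\|E_0\|\le\|E\|_\infty$. This gives the third. \qed

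\subsection{Proof of Proposition \ref{prop:project}}
The error of $\cO_2$ is linear in $\nu$, so the ball contains $x_k$ whenever $\|\nu\|_{\ell_\infty}\le K$. Projection onto the ball then does not increase the distance to $x_k$, and thus $\rho_K\le\rho_1$. For admissible noise, the center is within $\delta_2$ of $x_k$ and within $K\delta_2$ of $\hat x_k$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}
By causality, we may set $b$ and $s$ to zero after $k_0$ and use $\|s_k-(Eb)_k\|\le\mu$ only for $k\le k_0$. Write $z=Eb$. For an interval $J$, let $J^*=J\cup(J-|J|)$ and $z^J=E(1_{J^*}b)$.

\emph{Step 1: the effect of old inputs.} Put $T=\max\{|J|,2n\}$, $r=1-1/T$ and
\[
M_Tz(k)=\Bigl(\frac1T\sum_{i\ge0}r^i\|z_{k-i}\|^2\Bigr)^{1/2}.
\]
We claim that
\begin{equation}\label{eq:old}
\|z_k-z^J_k\|\le\sqrt{2n}\,M_Tz(k)+6\sqrt n\qquad(k\in J).
\end{equation}
Write $E=\Pi/\chi$, where $\chi(\zeta)=\prod_{i=1}^n(1-\alpha_i\zeta)$ has real coefficients, $|\alpha_i|<1$, and $\Pi$ is a matrix polynomial of degree at most $n$. Set $q(\zeta)=\chi(\zeta)/\chi(r\zeta)$ and $Y=qE$. Both are analytic for $|\zeta|<1/r$.

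Consider the circle $|\zeta|=r^{-1/2}$. The identity $|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)$ gives $|q|\le r^{-n/2}$ there. Since $q_0=1$ and $r^n\ge1-n/T\ge1/2$, Parseval's identity yields
\begin{equation}\label{eq:q}
\sum_{i\ge1}q_i^2r^{-i}\le r^{-n}-1\le2n/T.
\end{equation}
The function $\Pi(\zeta)/\prod_i(\zeta-\bar\alpha_i)$ is analytic outside the unit disc, including at infinity. By the maximum principle, its norm there is at most one. On $|\zeta|=r^{-1/2}$ we have $|1-r\alpha_i\zeta|=r^{1/2}|\zeta-\bar\alpha_i|$, so $\|Y\|\le r^{-n/2}\le\sqrt2$ on that circle.

For a unit vector $u$, the row $u^\top Y=u^\top\Pi(\zeta)/\chi(r\zeta)$ has order at most $n$. Apply Proposition \ref{prop:gains} to $Y(\zeta/\sqrt r)$, and then the Cauchy--Schwarz inequality, to obtain
\[
\sum_{i<2n}\|u^\top Y_i\|\le2\sqrt n,\qquad
\sum_{i\ge T}\|u^\top Y_i\|\le\sqrt{2n}\Bigl(\sum_{i\ge T}\frac{r^i}i\Bigr)^{1/2}\le\sqrt{2n}.
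\]
For either value of $T$, it follows that $\sum_{i>|J|}\|u^\top Y_i\|\le4\sqrt n$.

Let $b'=(1-1_{J^*})b$ and $z'=Eb'=z-z^J$, so that $z'=Yb'-(q-1)z'$. For $k\in J$, the input $b'$ vanishes on $[k-|J|,k]$. Using \eqref{eq:q}, we get $\|z'_k\|\le4\sqrt n+\sqrt{2n}\,M_Tz'(k)$. Finally, $\|z^J\|_{\ell_2}^2\le2|J|\le2T$ gives $M_Tz'(k)\le M_Tz(k)+\sqrt2$. This proves \eqref{eq:old}.

\emph{Step 2: a decomposition.} For $t>0$, let $\Omega$ be the union of all intervals on which the average of $\|s_k\|^2$ exceeds $t^2$. The Hardy--Littlewood maximal inequality gives $|\Omega|\le3\|s\|_{\ell_2}^2/t^2$, and $\|s_k\|\le t$ off $\Omega$. Let $J$ be a maximal interval in $\Omega$, and let $k\in J$. The point immediately after $J$ is not in $\Omega$, so $\sum_{i'=0}^i\|s_{k-i'}\|^2\le t^2(i+1+T)$ for every $i\ge0$. Summing against $(1-r)r^i$ gives $M_Ts(k)\le\sqrt2\,t$. By \eqref{eq:old},
\begin{equation}\label{eq:dec}
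\|z_k-z^J_k\|\le\sqrt n\,(2t+2\mu+6)\qquad(k\in J,\ k\le k_0).
\end{equation}

\emph{Step 3: exponential tails.} We claim that every $b$ with $\|b\|_{\ell_\infty}\le1$ and support of size at most $m$ satisfies
\begin{equation}\label{eq:JN}
|\{k:\|(Eb)_k\|>16j\sqrt n\}|\le2^{-j}m\qquad(j\ge1).
\end{equation}
Apply Step 2 with $s=Eb$, $\mu=0$, $t=4$ and no restriction on $k$. Then $|\Omega|\le m/4$, which proves the case $j=1$. If $\|z_k\|>16(j+1)\sqrt n$, then $k$ lies in some $J$, and $\|z^J_k\|>16j\sqrt n$ by \eqref{eq:dec}. By induction, there are at most $\sum_J2^{-j}\cdot2|J|\le2^{-j-1}m$ such $k$.

\emph{Step 4: conclusion.} Apply Step 2 to the given $s$ with $t=1$. If $\|s_k\|>\sqrt n(3\mu+24j)$, then $k$ lies in some $J$, and $\|z^J_k\|>16j\sqrt n$ by \eqref{eq:dec}. By \eqref{eq:JN}, there are at most $2^{1-j}|\Omega|\le6\cdot2^{-j}\|s\|_{\ell_2}^2$ such times. At each of them $\|s_k\|\ge2\mu$, and so $\|s_k\|\le2\|z_k\|\le2(2n+1)\le6n$. Multiplying the number of times by $36n^2$ proves the lemma. \qed

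\subsection{Proof of Theorem \ref{thm:budget}}
The rule \eqref{eq:budget} keeps $e_k\ge0$. Therefore
\[
\|\hat x-\hat x^{(1)}\|_\pow\le\gamma\|s\|_\pow\le\gamma(\rho_1+\rho_2)\|\nu\|_\pow=\varepsilon\rho_1\|\nu\|_\pow,
\]
which gives $\rho_\infty\le(1+\varepsilon)\rho_1$.

Now let $\nu$ be admissible. The error of $\cO_1$ is $E\nu$, with $E$ of order at most $n$ and $\|E\|_\infty=\rho_1$. Moreover, $\|s-E\nu\|_{\ell_\infty}\le\delta_2$. Lemma \ref{lem:tail}, applied to $E/\rho_1$ and $s/\rho_1$, shows that
\[
\sum_{i\le k:\ \|s_i\|>\tau}\|s_i\|^2\le\gamma^2\sum_{i\le k}\|s_i\|^2\quad\text{for every }k.
\]
Hence the budget test in \eqref{eq:budget} succeeds whenever $\|s_k\|>\tau$. Thus $\|\hat x_k-\hat x^{(2)}_k\|\le\tau$ at all times, and $\delta\le\delta_2+\tau$. \qed

\subsection{Proof of Proposition \ref{prop:lin}}
We construct all-pass functions $f_j(\zeta)=\zeta\prod_{i=1}^j(\alpha_i-\zeta)/(1-\alpha_i\zeta)$ and points $0<t_0<t_1<\dots<1$ such that $(-1)^if_j(t_i)>3/4$ for $i\le j$. Start with $t_0=4/5$. At step $j$, choose $\alpha_j<1$ so close to one that the earlier inequalities persist. Since $f_j(1)=(-1)^j$, a suitable $t_j$ exists. Take the channel with $z=fd$, where $f=f_{n-1}$.

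Consider a linear observer with finite radius, and write $\hat z=Q_1y_1+Q_2y_2$. Taking $d=0$ shows that $Q_1$ and $Q_2$ have summable impulse responses, that $\delta\ge\|Q_1\|_{\rm pk}$, and, by \eqref{eq:bench}, that $\|Q_2\|_\infty\le a\rho^*\le\lambda/2$. Since $d$ can be scaled freely, it must cancel from the error, so $Q_1+Q_2f/\lambda=f$. Hence $|Q_1-f|\le1/2$ on the unit disc, and $(-1)^iQ_1(t_i)>1/4$ for $0\le i<n$.

The total variation of $Q_1$ on $[0,1]$ is therefore at least $(n-1)/2$. Each power $\zeta^k$ has variation at most one there, so $\|Q_1\|_{\rm pk}\ge(n-1)/2$. The claim follows from $\delta^*\le3\sqrt2\,a$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}
If $\sqrt2\delta^*<a\rho^*$, then by \eqref{eq:compare} the observers in $\cL$ with radius close to $\delta^*$ meet the $\mathcal H_\infty$ constraint, so the loss is at most one. Otherwise, use observers in $\cL$ with attenuation level close to $\rho^*$. In the limit, their radii are at most $(2n+1)\rho^*\le\sqrt2(2n+1)\delta^*/a$.

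The lower bound $(n-1)/(9a)$ is Proposition \ref{prop:lin}. The lower bound one holds even for arbitrary observers. Indeed, on the scalar plant $x_{k+1}=w_k$, $y_k=d_k+v_k$, every observer has $\delta\ge1=\delta^*$. \qed

\subsection{Proof of Lemma \ref{lem:two}}
Let $z$ be the response to $b$, let $P$ be the common difference of $S$, and set $\vartheta=\frac12\min\{1,\lambda/\sigma,K\lambda/h\}$. The output
\[
y=\bigl(\vartheta b,\ \vartheta(z-h1_S)/\lambda\bigr)
\]
has two explanations. In the first, $d=0$, $x=0$ and $v=y$. This noise is admissible, so the estimates produced from $y$ satisfy $\|\hat x_k\|\le\delta$.

In the second, $d=\vartheta b$ and $v=(0,-\vartheta h1_S/\lambda)$. This noise is bounded by $K$ and has $\|\nu\|_\pow=\vartheta h/(\lambda\sqrt P)$. At the times in $S$, the error has norm at least $\vartheta(h-\sigma)-\delta$. Since $\rho_K\le\sqrt2a\le\lambda/2$, we obtain $\vartheta(h-\sigma)-\delta\le\vartheta h/2$. Thus $\delta\ge\vartheta h/4$, and \eqref{eq:bench} gives
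\[
\frac{\delta}{\delta^*}\ge\frac1{8\sqrt2}\min\{h/\lambda,\ h/\sigma,\ K\}.
\]
Since $8\sqrt2<12$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:peak}}
The notation of this proof is local. We first work with bounded complex signals indexed by $t\in\ZZ$. Write $\ee(x)=\exp(\sqrt{-1}\,x)$, $\Lambda(x)=\max\{1-|x|,0\}$ and $\BB=\{c\in\mathbb C^N:\max_i|c_i|\le1\}$. The symbol $\circ$ denotes the entrywise product. Constants implied by $O(\cdot)$ are absolute.

\subsubsection*{Step 1: The resonator banks}
Let $\ell$ be a large integer, and put
\[
m_j=2^{\ell j},\qquad N=m_\ell=2^{\ell^2},\qquad R=N^{10},\qquad\Delta=2\ell^2+2.
\]
Set $L_0=1$ and $D_0=0$. For $1\le j\le\ell$ and $1\le s\le m_j$, define
\[
T_{j,s}=L_{j-1}R^{2s-1},\qquad D_j=L_{j-1}R^{2m_j+1},\qquad L_j=RD_j .
\]
Then $\log L_j=O(\ell^2m_j)$, and hence
\begin{equation}\label{eq:entropy}
\sqrt{\log(6L_{j+1})/m_j}=O(2^\ell)\qquad(0\le j<\ell).
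\end{equation}

For each level $j\ge1$, fix a bipartite graph between $\{1,\dots,N\}$ and $\{1,\dots,m_j\}$ with two properties. Each left vertex has between one and $\Delta$ neighbors, and any $k$ left vertices have at least $\frac12\min\{k,m_j\}$ neighbors. Such a graph exists, since choosing $\Delta$ independent uniform neighbors for each left vertex fails with probability at most $\sum_{k\ge1}N^{2k}2^{-\Delta k}<1$.

For $c\in\BB$, the sum of $|c_i|^2$ over any $k$ indices is at most $\max\{1,\|c\|^2/m_j\}\min\{k,m_j\}$. By the max-flow min-cut theorem, there are weights $\pi_{is}\ge0$, supported on the edges, such that
\begin{equation}\label{eq:split}
\sum_s\pi_{is}=1\ \text{ for all }i,\qquad
\sum_i\pi_{is}|c_i|^2\le2\max\{1,\|c\|^2/m_j\}\ \text{ for all }s.
\end{equation}

Frequencies $\omega^j\in\mathbb R^N$ will be chosen in Step 4, starting from $\omega^0=0$. To each edge $(i,s)$ of level $j$, attach a resonator with its own input and with impulse response
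\[
T_{j,s}^{-1}(1-T_{j,s}^{-1})^t\,\ee(\omega^j_it),\qquad t\ge0.
\]
Let $F_j$ be the system that adds the outputs of all resonators of levels $1,\dots,j$, with $F_0=0$. There are at most $\ell\Delta N\le N^2$ resonators, so the impulse response of $F_j$ satisfies $\sum_tt\|(F_j)_t\|\le N^2T_{j,m_j}\le D_j$ for $j\ge1$.

\subsubsection*{Step 2: The cost of cancelling a signal}
For a scalar signal $g$ and $I\subset\ZZ$, define
\[
[g]_{j,I}=\inf\bigl\{\alpha:\ \text{some $b$ has }\|b\|_{\ell_\infty}\le\alpha\text{ and }|g-F_jb|\le\alpha\sqrt N\text{ on }I\bigr\}.
\]
This is a seminorm. It is nonincreasing in $j$, is at most $\sup_I|g|/\sqrt N$, and is unchanged when $g$ and $I$ are shifted together. For $c\in\mathbb C^N$, put
\begin{equation}\label{eq:seminorm}
\|c\|_{(j)}=\Bigl[\sum_ic_i\ee(\omega_i^jt)\Bigr]_{j,[-D_j,D_j]}\ \le\ N^{-1/2}\sum_i|c_i| .
\end{equation}
This seminorm depends only on the frequencies of levels up to $j$.

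Local cancellations can be joined. For $j\ge1$, the functions $\chi_k(t)=\Lambda(t/D_j-k)$, $k\in\ZZ$, form a partition of unity, and $\sum_k|\chi_k(t)-\chi_k(t')|\le2|t-t'|/D_j$. The bound on the impulse response gives, for any inputs with $\|b^k\|_{\ell_\infty}\le\alpha$,
\begin{equation}\label{eq:glue}
\Bigl\|\sum_k\chi_kb^k\Bigr\|_{\ell_\infty}\le\alpha,\qquad
\Bigl|F_j\Bigl(\sum_k\chi_kb^k\Bigr)-\sum_k\chi_kF_jb^k\Bigr|\le2\alpha .
\end{equation}
Consequently, $[g]_{j,I}\le2\sup_{\dist(t,I)\le D_j}[g]_{j,[t-D_j,t+D_j]}$. This also holds trivially for $j=0$.

Call a $\mathbb C^N$-valued signal $y$ \emph{$j$-slow} if $|y_i(t+\tau)-\ee(\omega_i^j\tau)y_i(t)|\le N^{-1/2}$ for all $i$, $t$ and $|\tau|\le D_j$. For such a signal, the preceding bound gives
\begin{equation}\label{eq:slow}
\Bigl[\sum_iy_i\Bigr]_{j,I}\le2+2\sup_{\dist(t,I)\le D_j}\|y(t)\|_{(j)} .
\end{equation}

\subsubsection*{Step 3: Charging one bank}
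Fix a level $j\ge1$, a vector $c\in\BB$ with weights \eqref{eq:split}, and a set $B\subset\ZZ$ with $1\le|B|\le2N^2$. Write $T_s=T_{j,s}$, $r_s=RT_s$ and $r_0=-1$. Let $\beta_s$ be the indicator of $\{t:r_{s-1}<\dist(t,B)\le r_s\}$, and put
\[
\theta_s(t)=\sum_{\tau\ge0}T_s^{-1}(1-T_s^{-1})^\tau\beta_s(t-\tau),\qquad
\phi_i=\sum_s\pi_{is}\theta_s .
\]
These functions take values in $[0,1]$, are $1/T_1$-Lipschitz, and do not depend on the frequencies.

Feed resonator $(i,s)$ of level $j$ with $\pi_{is}c_i\beta_s(t)\ee(\omega_i^jt)$. The total output is $\sum_ic_i\phi_i(t)\ee(\omega_i^jt)$. The $\beta_s$ have disjoint supports and $\pi_{is}^2\le\pi_{is}$, so \eqref{eq:split} gives
\begin{equation}\label{eq:charge}
\Bigl[\sum_ic_i\phi_i(t)\ee(\omega_i^jt)\Bigr]_{j,\ZZ}\le\sqrt2\max\{1,\|c\|/\sqrt{m_j}\}.
\end{equation}

If $\dist(t,B)\ge2r_s$, then $\theta_s(t)\le e^{-R}\le N^{-2}$. If $\dist(t,B)\le r_s/2$, then
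\[
1-\theta_s(t)\le e^{-R/2}+6N^2/R\le N^{-2}.
\]
The first term bounds the weight of the lags $\tau>r_s/2$. The second is needed only for $s\ge2$. It bounds the weight of the at most $3|B|r_{s-1}$ times within $r_{s-1}$ of $B$.

The ranges $[r_s/2,2r_s]$ are disjoint. So at every time, $(1-\theta_s(t))_s$ is entrywise within $N^{-2}$ of a vector $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$. We conclude that:
\begin{itemize}
\item[(P1)] $1-\phi_i(t)\le N^{-2}$ if $\dist(t,B)\le L_{j-1}$, and $\phi_i(t)\le N^{-2}$ if $\dist(t,B)\ge D_j$.
\item[(P2)] For every $t$, the vector $c\circ(1-\phi(t))$ is entrywise within $N^{-2}$ of the convex hull of $c^{[0]},\dots,c^{[m_j]}\in\BB$, where $c_i^{[s]}=c_i\sum_{s'\le s}\pi_{is'}$. These vectors do not depend on $B$.
\end{itemize}

Define envelopes $\psi_i^j(t)=\Lambda(t/L_j)$ for $0\le j<\ell$. Let $\psi_i^\ell$ be the function $\phi_i$ for level $\ell$, $c=(1,\dots,1)$ and $B=\{0\}$. Put
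\[
g^j(t)=\sum_i\psi_i^j(t)\ee(\omega_i^jt).
\]
Then $g^0=N1_{\{0\}}$ is the peak that we want, and $[g^\ell]_{\ell,\ZZ}\le\sqrt2$ by \eqref{eq:charge}. It remains to make each difference $g^j-g^{j-1}$ cheap to cancel.

\subsubsection*{Step 4: Choosing the frequencies}
Let $W_j=2^\ell C_*^{\,j+1}$, where $C_*$ is a large absolute constant. For $0\le j<\ell$, we maintain the following statement, in which the expectation is over the signs $\epsilon$ only:
\begin{itemize}
\item[(H$_j$)] Every family of at most $3L_{j+1}$ vectors $c^t\in\BB$ satisfies $\EE\max_t\|\epsilon\circ c^t\|_{(j)}\le W_j$.
\end{itemize}
Since $\|c\|_{(0)}=|\sum_ic_i|/\sqrt N$, statement (H$_0$) follows from Hoeffding's inequality and \eqref{eq:entropy}.

Let $1\le j\le\ell$, and suppose that the lower levels are fixed and (H$_{j-1}$) holds. Abbreviate $W=W_{j-1}$, $L=L_{j-1}$, $\|\cdot\|'=\|\cdot\|_{(j-1)}$ and $\cT=[-L_j,L_j]$. Choose independent $\xi_i\in[-\pi,\pi]$ with the Fej\'er density $\frac1{2\pi}\sum_t\Lambda(t/L)\ee(t\xi)$. Then
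\[
\EE\,\ee(\xi_it)=\Lambda(t/L)\quad(t\in\ZZ),\qquad\mathbb P(|\xi_i|>x)\le\pi/(Lx).
\]
Set $\omega^j=\omega^{j-1}+\xi$ and $a_t=(\ee(\omega^j_it))_i$. We require three events.

\medskip\noindent\emph{(a) The perturbations are small.} With probability at least $1-4/N$, we have $\max_i|\xi_i|\le N^2/L$ and, when $j=1$, the uniformly distributed $\omega_i^1$ are $N^{-3}$-separated modulo $2\pi$.

On this event, all signals to which we apply \eqref{eq:slow} below have entries of the form $\ee(\omega_i^{j-1}t)$ times an $(N^2+3)/L$-Lipschitz function. Since $D_{j-1}\le L/R$, they are $(j-1)$-slow.

\medskip\noindent\emph{(b) Every vector has few costly times.} Let $Z$ be the supremum of $\frac1N\sum_{t\in S}\|c\circ a_t\|'$ over all $c\in\BB$ and all sets $S\subset\cT$ of $N$ points with mutual distances at least $L$. We show that $\EE Z\le6W$.

By duality, $\|c\|'=\sup_{v\in V}\operatorname{Re}\sum_iv_ic_i$ for a compact set $V$ that does not depend on $\xi$ and is invariant under unimodular scalars. By \eqref{eq:seminorm}, $|v_i|\le N^{-1/2}$ for $v\in V$. For $S$ as above and $v^t\in V$, $t\in S$, put
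\[
f_i=\frac1N\sum_{t\in S}v_i^t\,\ee(\omega_i^jt).
\]
Taking suprema over $S$ and $(v^t)$, we have $Z\le\sup\sum_i|f_i|\le2\sup\sum_i|\operatorname{Re}f_i|$. The random variables $\ee(\omega_i^jt)$, $t\in S$, are orthonormal, so $\EE|f_i|\le1/N$. Proposition \ref{prop:prob}(i)--(ii), followed by (H$_{j-1}$) conditionally on $\xi$, gives
\[
\EE\sup\sum_i|\operatorname{Re}f_i|
\le1+2\EE\sup\sum_i\epsilon_i\operatorname{Re}f_i
\le1+2\EE\max_{t\in\cT}\|\epsilon\circ a_t\|'\le3W.
\]
Thus $\EE Z\le6W$, and $Z\le24W$ with probability at least $3/4$. On this event, taking a maximal $L$-separated subset shows that for \emph{every} $c\in\BB$,
\begin{equation}\label{eq:few}
\{t\in\cT:\|c\circ a_t\|'>24W\}\ \text{ lies within distance $L$ of a set of fewer than $N$ points.}
\end{equation}

\medskip\noindent\emph{(c) The difference $g^j-g^{j-1}$ is cheap.} Put
\[
y_i(t)=\psi_i^j(t)\,\ee(\omega_i^{j-1}t)\,\bigl(\ee(\xi_it)-\Lambda(t/L)\bigr).
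\]
The processes $y_i$ are independent, centered and bounded by two. Symmetrization and (H$_{j-1}$) give $\EE\max_{t\in\cT}\|y(t)\|'\le4W$. So this maximum is at most $16W$ with probability at least $3/4$.

By (P1) or the definition of $\Lambda$, we have $\psi_i^j\le N^{-2}$ off $\cT$, and $1-\psi_i^j\le N^{-2}$ on $[-L,L]$. The first fact gives $\|y(t)\|'\le1$ off $\cT$. The second gives $|g^j-g^{j-1}-\sum_iy_i|\le1$ everywhere. Together with (a) and \eqref{eq:slow}, this yields
\begin{equation}\label{eq:diff}
[g^j-g^{j-1}]_{j-1,\ZZ}\le35W_{j-1}.
\end{equation}

The three events hold simultaneously with positive probability. Fix such a $\xi$.

\subsubsection*{Step 5: Closing the induction}
Suppose $j<\ell$. We first prove that
\begin{equation}\label{eq:det}
\|c\|_{(j)}\le54W+\sqrt{2/m_j}\,\|c\|\qquad\text{for every }c\in\BB.
\end{equation}
Apply \eqref{eq:few} to $c^{[1]},\dots,c^{[m_j]}$, noting that $c^{[0]}=0$. Let $B$ consist of the resulting points and zero, so that $|B|\le2N^2$. Use Step 3 with this $B$, and set $y(t)=c\circ(1-\phi(t))\circ a_t$.

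If $\dist(t,B)\le L$, then $\|y(t)\|'\le1$ by (P1) and \eqref{eq:seminorm}. At every other $t\in\cT$, we have $\|c^{[s]}\circ a_t\|'\le24W$ for all $s$, so $\|y(t)\|'\le24W+1$ by (P2). Hence \eqref{eq:slow} gives $[\sum_iy_i]_{j-1,[-D_j,D_j]}\le48W+4$. Adding \eqref{eq:charge} proves \eqref{eq:det}.

Next, fix $c\in\BB$. Applying \eqref{eq:slow} to $\epsilon\circ c\circ a_t$ and using (H$_{j-1}$), we get $\EE\|\epsilon\circ c\|_{(j)}\le2+2W\le4W$. The closed convex set
\[
X_c=\{x\in[-1,1]^N:\|x\circ c\|_{(j)}\le8W\}
\]
therefore contains $\epsilon$ with probability at least $1/2$. Let $x$ be its nearest point to $\epsilon$. Since $\frac12(\epsilon-x)\circ c\in\BB$, inequality \eqref{eq:det} gives
\[
\|\epsilon\circ c\|_{(j)}\le116W+\sqrt{2/m_j}\,\dist(\epsilon,X_c).
\]
For a family of at most $3L_{j+1}$ vectors $c^t$, Proposition \ref{prop:prob}(iii) and Jensen's inequality give $\EE\max_t\dist(\epsilon,X_{c^t})\le4\sqrt{\log(6L_{j+1})}$. By \eqref{eq:entropy},
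\[
\EE\max_t\|\epsilon\circ c^t\|_{(j)}\le116W_{j-1}+O(2^\ell)\le W_j
\]
when $C_*$ is large enough. This is (H$_j$).

\subsubsection*{Step 6: Conclusion}
Summing \eqref{eq:diff} gives $[g^0]_{\ell,\ZZ}\le\sqrt2+35\ell W_{\ell-1}$. Hence, for some $\alpha=e^{O(\ell)}$, there is an input $\bar b$ with
\[
\|\bar b\|_{\ell_\infty}\le\alpha,\qquad|F_\ell\bar b-N1_{\{0\}}|\le\alpha\sqrt N\quad\text{on }\ZZ.
\]
Apply \eqref{eq:glue} at level $\ell$, with $b^k(t)=\bar b(t-kD_\ell)/\alpha$ for $k\ge2$ and $b^k=0$ otherwise. The input $b=\sum_k\chi_kb^k$ vanishes for $t\le0$, is bounded by one, and satisfies
\[
|F_\ell b-(N/\alpha)1_S|\le\sqrt N+2,\qquad S=\{2D_\ell,3D_\ell,\dots\}.
\]

We next bound $\|F_\ell\|_\infty$. By (a), $|\omega_i^j-\omega_i^1|\le\ell N^2/L_1\le N^{-3}/4$ for all $j\ge1$. Any frequency is at distance less than $N^{-3}/2$ from at most one $\omega_i^1$. The at most $\ell\Delta$ resonators with that index $i$ have gain at most one. Every other resonator is detuned by at least $N^{-3}/4$ and has time constant at least $R$, so its gain is $O(N^3/R)$. The resonators have separate inputs, so their squared gains add. Thus $\|F_\ell\|_\infty^2\le\ell\Delta+1\le9\ell^4$.

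Regard each complex input as two real inputs, and let $F$ return the real part of the output of $F_\ell/(3\ell^2)$. Then $\|F\|_\infty\le1$, and $F$ has at most $2\ell\Delta N$ real states and as many real inputs. Choose the largest $\ell$ with $2\ell\Delta N\le n-1$. Then $\ell\le\sqrt{\log_2n}$ and $N\ge ne^{-O(\ell)}$. The peak height is $h=N/(3\ell^2\alpha)\ge ne^{-O(\sqrt{\log n})}$, and the remainder is at most $(\sqrt N+2)/(3\ell^2)\le\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The first and third bounds in \eqref{eq:upper} follow from Proposition \ref{prop:project} and Theorem \ref{thm:linear}. For the second, choose $\cO_1,\cO_2\in\cL$ with $\rho_1\le(1+\varepsilon/3)\rho^*$ and $\delta_2\le2\delta^*$. Apply Theorem \ref{thm:budget} with $\varepsilon/3$ in place of $\varepsilon$. The attenuation level is at most $(1+\varepsilon/3)^2\rho^*\le a\rho^*$. By \eqref{eq:compare}, $\rho_1\le2\sqrt2\,\delta^*$ and $\rho_2\le2\sqrt2(2n+1)\rho_1$. Hence $j=O(\log(2n/\varepsilon))$, and the radius is $O(\sqrt n\log(2n/\varepsilon))\,\delta^*$.

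The bound $\Loss\ge1$ was shown in the proof of Theorem \ref{thm:linear}. For large $n$, form a channel from the system of Theorem \ref{thm:peak}, and apply Lemma \ref{lem:two} with $\sigma=\sqrt n$ and $h\ge n/\kappa_n\ge4\sigma$. This gives \eqref{eq:lower}. Enlarging $c_0$ covers the finitely many remaining $n\ge2$. \qed

\subsection{Proof of Corollary \ref{cor:lpv}}
Let $\alpha_k=0$ when $P$ divides $k$, and $\alpha_k=1$ otherwise. Use the sensors \eqref{eq:sensors} with
\[
x^\circ_{k+1}=\alpha_kx^\circ_k+d_k/P,\qquad z_{k+1}=(1-\alpha_k)\sqrt P\,x_k^\circ .
\]
Free responses vanish after $P+1$ steps, and $|x_k^\circ|\le P^{-1}\sum_{i=1}^P|d_{k-i}|$. The nonzero values of $z$ are sums of $d$ over disjoint blocks of length $P$, divided by $\sqrt P$. So this system is a channel. The input $b=1_{\{k\ge P\}}$ gives $z=\sqrt P\,1_S$ with $S=\{2P+1,3P+1,\dots\}$. Lemma \ref{lem:two} with $h=\sqrt P$ and $\sigma=1/4$ proves the lower bound. The proof of Proposition \ref{prop:project} uses only that the error of $\cO_2$ is linear in the noise, so the upper bound $K+1$ also holds for LPV plants. \qed

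\end{document}
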